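# STAIRCASE: THE SAMPLE COMPLEXITY OF VALIDITY AT EVERY GRAIN IN BYZANTINE AGENT CONSENSUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Language-model agents rarely produce identical replies, so classical Byzantine validity, which binds only when honest proposals coincide, says little about them. We ask for a decision that is valid at every grain at once: a reply that an honest agent drew, or at least could have drawn. We determine what this costs in the following setting. There are $n$ agents on a synchronous network with private channels, and a constant fraction $f/n<1/3$ is statically corrupted. Each honest agent draws independent replies from one unknown law on at most $m$ strings out of a much larger universe. Let $\pi_r$ be the probability that $r$ distinct random agents are all Byzantine. For $2\le r\le f$ and a failure probability $\varepsilon$ between $\pi_r$ and $\pi_{r-1}$, a constant factor away from both, the necessary and sufficient number of draws per agent is
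$$\min\{m,1/\varepsilon\}+(m/n)^{1-1/r},$$
up to a factor polylogarithmic in $1/\varepsilon$. Collisions among $O(\log(1/\varepsilon))$ agents thus replace unanimity, no margin is needed, and adding agents lowers each agent's cost. The protocol compares strings only for equality, but its computation is exponential in $n$. The lower bound holds for every protocol, even with a trusted mediator.

## 1 INTRODUCTION

A group of stochastic agents may agree on an answer and disagree on every wording of it. The Grain paper (Anonymous, 2026) turns this into a limit on Byzantine consensus. If honest replies have law $p$, then $h$ of them coincide with probability
$$A(h)=\sum_c p(c)^h .$$
At a fine grain this is tiny, and classical validity permits almost any decision. Soundly certifying the honest mode is no remedy, because it tolerates only a fault fraction $\Delta/(2+\Delta)$, where $\Delta$ is the top-two margin. A coarser grain requires an instrument to implement it, and none of the instruments that paper tests recovers the human judgement of the decisive step.

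This leaves open whether a group can have a useful validity guarantee without a margin and without knowing the grain. The natural target is to decide a string that an honest agent produced, since such a string satisfies classical validity at every grain. There are two evident methods. A random leader needs one draw but fails with probability $f/n$. Waiting for a string shared by $f+1$ agents is safe, but on a uniform law over $m$ strings it takes about $m^{1-1/(f+1)}$ draws per agent, which worsens as the group grows. We determine the trade-off between these extremes.

**Three questions.** **Order (Q1).** How many agents must collide? **Selection (Q2).** How can a protocol choose a collision when Byzantine agents can fabricate their own? **Cost (Q3).** How many draws does the best protocol need?

**Contributions.** The results assume independent draws from a common law and a constant fault fraction below $1/3$. They assume static corruption and private channels unless stated otherwise.

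1. **A protocol for every law** (§4.2). Once honest collisions of order $r$ are plentiful, it fails with probability close to $\pi_r$. It does not know $p$. A variant with a weaker bound handles adversaries who see all honest draws.
2. **The sample complexity** (§4.3). Theorem 5 proves the formula in the abstract, uniformly in $n$, $m$ and the stated range of $\varepsilon$. The lower bound applies even if the decision need only have positive probability under $p$.
3. **An exact staircase** (§4.3). In a fixed group, the optimal probability of failing to decide an honest draw tends to $\pi_r$ whenever the number of draws is far above $A(r)^{-1/r}$ and far below $A(r+1)^{-1/(r+1)}$.

We do not claim that an honest reply is correct, or that the protocol is practical.

## 2 RELATED WORK

**Validity conditions.** Deciding an honest input is the strong consensus problem. With one worst-case input per agent from $m$ values and no setup, it is solvable exactly when $n>\max\{3,m\}f$ (Neiger, 1994; Fitzi & Garay, 2003). Goren et al. (2020) determine how likely an honest decision can be made in asynchronous agreement, again with one input each. Xu et al. (2026) and Anonymous (2026) study plurality certificates. The latter lists strong validity for stochastic proposals among its open problems.

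**Robust learning and sampling.** One could learn $p$ from untrusted batches (Qiao & Valiant, 2018) and sample from the estimate. At a constant fault fraction, total-variation error $\varepsilon$ requires $\Omega(1/\varepsilon^2)$ draws per agent and $\Omega(m)$ in total. Validity is cheaper on both counts. Consensus sampling (Kalai et al., 2025) uses the models' output probabilities, which we do not have. Anilkumar et al. (2025) test which corrupt sets could explain the reports from a known source. Our balance test has the same purpose but uses only exchangeability.

**Collision statistics.** The exponent $1-1/r$ is the $r$-fold birthday bound, familiar from Rényi entropy estimation (Acharya et al., 2017). Poissonisation and moment matching are standard lower-bound tools for support estimation (Raskhodnikova et al., 2009; Valiant & Valiant, 2011; Wu & Yang, 2019). We adapt them to hide the identity of a coalition, which requires matching the moments of all its small subsets simultaneously.

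## 3 PROBLEM FORMULATION

Replies belong to a finite universe $\mathcal O$ of strings, and a *grain* is any partition of $\mathcal O$. Write $h=n-f$, $\beta=f/n$, $[a]_r=a(a-1)\cdots(a-r+1)$ and
$$\pi_r=[f]_r/[n]_r .$$
Throughout, $\beta_0\le\beta<1/3$ for a fixed $\beta_0>0$. Constants depend only on $\beta_0$ and on a slack parameter $\eta\in(0,1/2]$.

**Assumption 1.** (i) Each honest agent holds a *list* of $k\ge1$ draws from a law $p$. All draws are independent, and agents have no other information about $p$. (ii) Communication is synchronous, over private authenticated channels. (iii) The adversary is computationally unbounded, knows $p$, and corrupts at most $f$ agents before the draws.

**Definition 1 (Validity at every grain).** An execution is *origin-valid* if all honest agents decide the same string and some honest agent drew it. It is *support-valid* if they all decide the same string $o$ and $p(o)>0$.

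Origin validity is called strong validity by Neiger (1994) and weak validity by Anonymous (2026). It implies support validity.

A common view is not assumed. Since $n>3f$, the agents can evaluate any finite randomised function of their lists with perfect security and guaranteed output (Ben-Or et al., 1988; Asharov & Lindell, 2017). We therefore describe protocols as rules run by a mediator, to whom Byzantine agents submit lists that are independent of the honest draws. Rounding a rule's probabilities to dyadic values adds an arbitrarily small error, which the slack in our bounds absorbs.

> **Running example ($n=10$, $f=3$).** The plurality certificate survives every attack only if all seven honest labels coincide. Here $\pi_1=3/10$, $\pi_2=1/15$, $\pi_3=1/120$ and $\pi_4=0$. On laws with $m$ strings, these are the successive optimal failure probabilities. The transitions occur at about $m^{1/2}$, $m^{2/3}$ and $m^{3/4}$ draws per agent.

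## 4 THE PRICE OF VALIDITY

All proofs are in Appendix A.

### 4.1 ORDER: WHAT A COLLISION CAN GUARANTEE

**Proposition 1 (All grains at once).** *A common decision is origin-valid iff it lies in the honest class at every grain where the honest draws are unanimous. It is support-valid iff it does so at every grain where $p$ is concentrated on one class.*

**Proposition 2 (Missing collisions).** *Let $2\le r\le f+1$. For every law $p$ and every protocol, even one that knows $p$, some adversary makes origin validity fail with probability at least*
$$\pi_{r-1}\Big(1-\tbinom nr k^rA(r)\Big).$$

This bound is elementary and has two weaknesses. Its Byzantine agents submit genuine draws, so it says nothing about support validity. It also expires at the first collision of order $r$, although a large group needs many. Theorem 5 removes both weaknesses in the worst case over laws.

### 4.2 SELECTION: FROM COLLISIONS TO A DECISION

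Choosing a uniformly random collision fails, because Byzantine agents can outnumber the genuine collisions with fabricated ones. The rule below first finds a set of agents over which collisions are evenly spread. Fix $2\le r\le f$ and $k\ge r$, and put
$$\delta=\frac{\eta\beta}{100r^2},\qquad \ell=\lceil\ln(1/\delta)\rceil,\qquad L=4\ell^3,\qquad \Gamma=16n(L+3).$$

**Tickets.** Divide each list into $r$ batches of $\lfloor k/r\rfloor$ slots. For each set $G$ of agents, string $c$ and batch, randomly order the slots of that batch that belong to $G$ and hold $c$. The $j$th slots of the $r$ orders, if all exist, form a *ticket of $G$*. A ticket $t$ holds one string and has owners $a_1(t),\dots,a_r(t)$. The tickets of $G$ are disjoint, and their number $M(G)$ is nondecreasing in $G$.

For $S\subseteq G$, let $\mathcal D_i(S)$ be the set of tickets of $G$ whose first $i$ owners are distinct members of $S$, and let $D_i(S)$ be its size. For $t\in\mathcal D_i(S)$, let $\phi_t$ be the indicator function of $S\setminus\{a_1(t),\dots,a_i(t)\}$.

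**Balance.** For a set $H$ of $h$ agents, let $P_H$ be the operator on functions of an agent that replaces the values on $H$ by their average. Call $H$ *balanced* if
$$\Big|\sum_{t\in\mathcal D_i(S)}\big((I-P_H)W\phi_t\big)\big(a_{i+1}(t)\big)\Big|\le\sqrt{\Gamma D_i(S)} \tag{1}$$
for all $G\supseteq H$, all $S\subseteq G$, all $0\le i<r$, and all products $W$ of fewer than $L$ such averaging operators.

**The rule.**

1. Start with $G=H_1$, a balanced set that maximises $M(H_1)$.
2. Repeat at most $\ell-1$ times: if some balanced $H'$ has $|G\setminus H'|>\beta|G|$, replace $G$ by $G\cup H'$.
3. Decide the string of a uniformly random ticket in $\mathcal D_r(G)$.

If step 1 or step 3 has nothing to choose from, decide a default string.

The rule's performance depends on a truncated form of $A(r)$:
$$\Psi=\sum_c\psi\Big(\frac{nk\,p(c)}{12r^2}\Big),\qquad \psi(x)=\min\{x,x^r\}.$$

**Theorem 3 (One rule for every law).** *Under Assumption 1, for every $p$ and every adversary, the rule fails origin validity with probability at most*
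$$\varepsilon_r=(1+\eta)\pi_r+Cr^4e^{2r^2/n}\,\frac n\Psi . \tag{2}$$
*For every fixed set $\mathcal B$ of strings, it decides a member of $\mathcal B$ with probability at most $\varepsilon_r+4e^{2r^2/n}\,nk\,p(\mathcal B)/\Psi$.*

The adversary of Anonymous (2026) sees honest proposals before choosing its own. The next result covers that setting and gives a certificate that holds on every profile of lists.

**Proposition 4 (Exposed draws).** *Suppose instead that the adversary sees the honest lists, that all lists are in common view, and that fresh public randomness is available afterwards. Let*
$$V=\min_\nu\ \max_{|F|=f}\ \nu\{\text{strings on no list outside }F\},$$
*where $\nu$ ranges over laws on $\mathcal O$. On every profile, a draw from the minimiser fails origin validity with probability at most $V$. For $2\le r\le f$ and $k\ge r$, $\mathbb EV$ is at most the bound (2) with $\pi_r$ replaced by $[f]_r/[h]_r$.*

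### 4.3 COST: MATCHING BOUNDS

Let $k^*$ be the least $k$ for which some protocol fails with probability at most $\varepsilon$, against every adversary and on every law with at most $m$ strings in its support.

**Theorem 5 (Sample complexity of validity).** *Under Assumption 1, let $|\mathcal O|\ge(n+2)m$, $2\le r\le f$ and*
$$(1+\eta)\pi_r\le\varepsilon\le(1-\eta)\pi_{r-1}.$$
*Then, for both origin validity and support validity,*
$$c\,\Phi\le k^*\le Cr^6\,\Phi,\qquad \Phi=\min\{m,1/\varepsilon\}+(m/n)^{1-1/r}. \tag{3}$$
*The lower bound also holds with a trusted mediator and any setup independent of $p$.*

Since $r\le1+\log_3(1/\varepsilon)$, the bounds differ by a factor polylogarithmic in $1/\varepsilon$.

The lower bound has to overcome a natural defence. Forged strings never match honest draws, so a list padded with them should collide too rarely. The attack compensates by filling the rest of the list with unusually likely genuine strings. Gauss–Hermite quadrature makes this compensation exact for all collisions of order below $r$. A small reserve of corrupt agents disguises the higher-order collisions.

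**Corollary 6 (The staircase).** *Fix $n$, $f$ and $1\le r\le f+1$. Consider a sequence of pairs $(p,k)$ with $kA(r)^{1/r}\to\infty$ and, if $r\le f$, with $kA(r+1)^{1/(r+1)}\to0$. The optimal failure probability for origin validity tends to $\pi_r$.*

*The worst-case optimum for support validity on $m$ strings, with $|\mathcal O|\ge(n+2)m$, has the same limit when $k/m^{1-1/r}\to\infty$ and, if $r\le f$, $k/m^{1-1/(r+1)}\to0$.*

**Corollary 7 (Large groups).** *Let $0<\varepsilon\le1/2$, $r=\lceil\log_3(2/\varepsilon)\rceil$ and $n\ge\max\{m,r^2/\beta_0\}$. With $k=O(r^6/\varepsilon)$ draws, the rule is origin-valid with probability at least $1-\varepsilon$ on every law with at most $m$ strings. At every grain, its decision misses the modal class with probability at most $\varepsilon+O(r^2)(1-p_{\max})$, where $p_{\max}$ is the mass of that class.*

## 5 DISCUSSION

**Dispersion can be paid for in draws.** A small margin lowers the fault tolerance of a plurality certificate, and more agents do not restore it. For validity at every grain, any constant fault fraction below one third is attainable. Dispersion determines the number of draws, and more agents reduce that number until it reaches the floor $\min\{m,1/\varepsilon\}$.

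**Calibration on honest pairs cannot replace collisions.** In the lower-bound instances, declare all supported strings equivalent and all others wrong. A judge that always answers SAME is then perfect on honest pairs and gives a protocol no information. A classifier that is trustworthy on adversarial strings does help: the results apply to its classes, and $m$ becomes the number of classes.

**Open problems.** We do not know whether (3) is attainable in time polynomial in $n$. We also do not know the exact step heights when honest draws are exposed.

## 6 LIMITATIONS

Honest agents share one law and can only sample from it. Access to likelihoods, conditional generation or an external checker lies outside the lower bound. Free-form text can have an enormous $m$, and Theorem 5 is then chiefly an impossibility result. The theorem excludes values of $\varepsilon$ close to a step height or below $\pi_f$. Its lower bound is worst-case over laws, and particular laws may be easier. The constants are large, and we report no experiments.

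## 7 CONCLUSION

Under Assumption 1, stochastic agents can reach a decision that is valid at every grain without being unanimous. The relevant collision order is set by the acceptable failure probability and need not grow with the group. Theorem 5 gives the resulting cost for arbitrary protocols, up to a factor polylogarithmic in $1/\varepsilon$.

## REFERENCES

J. Acharya, A. Orlitsky, A. T. Suresh, and H. Tyagi. Estimating Rényi entropy of discrete distributions. *IEEE Transactions on Information Theory*, 2017.

H. K. P. Anilkumar, N. Sangwan, V. Narayanan, and V. M. Prabhakaran. Byzantine distributed function computation. arXiv:2503.01522, 2025.

Anonymous. Grain: Granularity and the validity gap in LLM-agent consensus. Submission to ICLR 2027, 2026.

G. Asharov and Y. Lindell. A full proof of the BGW protocol for perfectly secure multiparty computation. *Journal of Cryptology*, 2017.

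M. Ben-Or, S. Goldwasser, and A. Wigderson. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *STOC*, 1988.

M. Fitzi and J. A. Garay. Efficient player-optimal protocols for strong and differential consensus. In *PODC*, 2003.

G. Goren, Y. Moses, and A. Spiegelman. Probabilistic indistinguishability and the quality of validity in Byzantine agreement. arXiv:2011.04719, 2020.

A. T. Kalai, Y. T. Kalai, and O. Zamir. Consensus sampling for safer generative AI. Preprint, 2025.

G. Neiger. Distributed consensus revisited. *Information Processing Letters*, 1994.

M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. In *ITCS*, 2018.

S. Raskhodnikova, D. Ron, A. Shpilka, and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 2009.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 1939.

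G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

H. Xu, L. Zhang, I. Ounis, and X. Wang. Certifiable semantic agreement among LLM agents: What the admissibility instrument decides. arXiv:2606.07316, 2026.

## A PROOFS

For $r\le f$ we use
$$(\beta/e)^r\le\pi_r\le3^{-r},\qquad \pi_r\ge\pi_f=\tbinom nf^{-1}\ge2^{-n}. \tag{4}$$
The first inequality follows from $[f]_r^{1/r}\ge(f!)^{1/f}\ge f/e$.

In the lower bounds, the *majority output* is the string decided by more than $n/2$ agents, if there is one. A valid execution has a majority output, and it equals the honest decision.

**Proposition 1.** An honest draw lies in any class that contains all honest draws, and a supported string lies in any class of mass one. For the converses, use the partition that separates the honest draws, or the support, from all other strings. ∎

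**Proposition 2.** Let all agents draw from $p$ and follow the protocol, and corrupt an independent uniform set of $f$ agents. Some string is on $r$ lists with probability at most $\binom nrk^rA(r)$. Otherwise the majority output is undefined or is on at most $r-1$ lists. In the latter case all its holders are corrupt with probability at least $\pi_{r-1}$. ∎

### A.1 UPPER BOUNDS

**Lemma 8 (Counting tickets).** *Take $r$ independent samples of size $N$ from $p$, with counts $N_c^{(1)},\dots,N_c^{(r)}$. Put $\Psi'=\sum_c\psi(Np(c)/(4r))$. Then $\sum_c\min_iN_c^{(i)}\ge\Psi'/2$ with probability at least $1-4/\Psi'$.*

*Proof.* Write $x=Np(c)$. If $x\ge r$, randomly subdivide $c$ into $\lfloor x/r\rfloor$ equiprobable parts. Each part appears in every sample with probability at least $1-re^{-r}\ge1/2$. If $x<r$, keep $c$ as one part. It appears in every sample with probability at least $(1-e^{-x})^r\ge(x/(4r))^r$.

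Let $J$ count the parts that appear in every sample. Then $\mathbb EJ\ge\Psi'$ and $J\le\sum_c\min_iN_c^{(i)}$. Appearances of two parts in one sample are negatively correlated, since $(1-a-b)^N\le(1-a)^N(1-b)^N$. The samples are independent, so $\operatorname{Var}J\le\mathbb EJ$. Chebyshev's inequality finishes the proof. ∎

**Theorem 3.** Fix a set $H$ of $h$ honest agents.

*Step 1: $H$ is balanced and has many tickets.* Fix one test $(G,S,i,W)$ in (1). The draws of $H$ are i.i.d. and independent of all other lists, and $H\subseteq G$. Hence the joint law of the slot contents and the tickets of $G$ is invariant under permutations of the slots that $H$ owns in batch $i+1$.

Condition on a configuration and apply a uniform such permutation. This preserves $D_i(S)$ and each $\phi_t$. Terms with $a_{i+1}(t)\notin H$ vanish. Each other term has mean zero, because all agents own equally many slots, and it ranges over an interval of length at most one.

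Expose the new slots of these tickets one at a time. Two possible values of the next slot can be coupled by a transposition, which changes at most two terms. The Doob martingale therefore has at most $D_i(S)$ increments, each bounded by 2. By Azuma's inequality, the test fails with probability at most $2e^{-\Gamma/8}$.

There are at most $2^{n(L+3)}$ tests. So $H$ is unbalanced with probability at most $2e^{-n(L+3)}\le\delta\pi_r$, by (4).

Next, $h\lfloor k/r\rfloor\ge nk/(3r)$, so Lemma 8 gives $M(H)\ge\Psi/2$ except with probability $4/\Psi$. From now on assume that this holds and that $H$ is balanced. The set $G$ chosen by the rule then has $M:=M(G)\ge M(H_1)\ge\Psi/2$.

*Step 2: tickets are evenly spread over $G$.* Write $G=H_1\cup\dots\cup H_\ell$ with every $H_j$ balanced, repeating sets if necessary. Let $g=|G|$ and $Q=\frac1\ell\sum_jP_{H_j}$, a symmetric stochastic matrix on $G$.

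Each $H_j$ has at least $n-2f\ge h/2$ members in $H_1$. From any start in $G$, the two-step law of $Q$ therefore dominates $1/(2\ell^2)$ times the uniform law on $H_1$. By coupling, for any $\phi$ with values in $[0,1]$, the function $Q^L\phi$ differs on $G$ from the average of $\phi$ over $G$ by at most
$$\big(1-1/(2\ell^2)\big)^{L/2}\le e^{-\ell}\le\delta .$$

Now $I-Q^L=\sum_{j<L}(I-Q)Q^j$, and each summand is an average of operators tested in (1). Also $D_{i+1}(S)=\sum_{t\in\mathcal D_i(S)}\phi_t(a_{i+1}(t))$, and each $\phi_t$ has average $(|S|-i)/g$ on $G$. For all $S\subseteq G$ and $i<r$ it follows that
$$\Big|D_{i+1}(S)-\frac{|S|-i}{g}D_i(S)\Big|\le\delta D_i(S)+L\sqrt{\Gamma D_i(S)}\le2\delta D_i(S)+R, \tag{5}$$
where $R=L^2\Gamma/(4\delta)=O(nr^3)$.

*Step 3: $G$ contains few agents outside $H$.* Let $S=G\setminus H$ and $q_i=(f-i)/(n-i)$. We claim that
$$\frac{|S|-i}{g-i}\le q_i+\delta\qquad(0\le i<r). \tag{6}$$
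If the rule stops enlarging early, then $|S|\le\beta g$, because $H$ is balanced. The claim follows since $(\beta g-i)/(g-i)$ is nondecreasing in $g$.

Otherwise the rule makes $\ell-1$ enlargements. In each, the $\beta n$ agents outside $H'$ include more than a $\beta$ fraction of the current $G$, and hence less than a $\beta$ fraction of its complement. Thus $n-g\le\beta^\ell n\le\delta n$. Since $|S|\le f$, the left side of (6) is at most $q_i/(1-2\delta)\le q_i+\delta$.

*Step 4: few tickets lack an honest owner.* Put $z_i=1-i/g\ge1/2$. By (5) and (6),
$$D_{i+1}(S)\le z_i(q_i+5\delta)D_i(S)+R,\qquad D_{i+1}(G)\ge z_i(1-4\delta)D_i(G)-R .$$
Both sequences start at $M$, and all multipliers lie in $[0,1]$. We have $\prod_{i<r}q_i=\pi_r$ and $q_i\ge(f-r+1)/n\ge\beta/r$. With $\zeta=\prod_{i<r}z_i\ge\zeta_0:=e^{-2r^2/n}$, iteration gives
$$D_r(S)\le e^{\eta/20}\pi_r\zeta M+rR,\qquad D_r(G)\ge(1-\eta/100)\zeta M-rR .$$

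We may assume $\zeta_0\Psi\ge8rR$, since otherwise (2) exceeds one for a suitable $C$. Then $D_r(G)\ge\zeta_0\Psi/4$, and
$$\frac{D_r(S)}{D_r(G)}\le(1+\eta/2)\pi_r+\frac{8rR}{\zeta_0\Psi}.$$
Every ticket in $\mathcal D_r(G)\setminus\mathcal D_r(S)$ has an owner in $H$. Adding the failure probabilities from Step 1 proves (2).

Finally, tickets are disjoint. Those with an owner in $H$ and a string in $\mathcal B$ are therefore no more numerous than the draws of $H$ in $\mathcal B$, whose expected number is at most $nk\,p(\mathcal B)$. Dividing by $\zeta_0\Psi/4$ proves the second claim. ∎

**Proposition 4.** For the first claim, take an $F$ that contains the corrupt agents. For the second, fix $h$ honest agents $H$ and take $G=H$. Let $\nu$ be the law of the string of a uniform ticket in $\mathcal D_r(H)$. Whatever the other lists are,
$$V\le\max_{S\subseteq H,\ |S|\le f}\frac{D_r(S)}{D_r(H)} .$$
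The tests with $G=H$ involve only honest draws, so Step 1 applies to them. Step 2, with every $H_j=H$, gives (5). Step 4 now applies with $q_i=(f-i)/(h-i)$, for which (6) is immediate. ∎

### A.2 LOWER BOUNDS

**Lemma 9 (Quadrature).** *Let $X$ be standard normal and $b_i=\mathbb E(1+X^2)^i$. Then $b_d\le2^dd!$. For each $d\ge1$ there is a finitely supported random variable $Y_d\in[1,4d]$ with*
$$\mathbb EY_d^i=b_i\quad(0\le i<d),\qquad \mathbb EY_d^d=b_d-d!\,.$$

*Proof.* With an independent copy $X'$, Jensen's inequality gives $b_d\le\mathbb E(X'^2+X^2)^d=2^dd!$.

Gauss–Hermite quadrature (Szegő, 1939) provides a random variable $X_d$, supported on the zeros of the monic Hermite polynomial $\mathrm{He}_d$, whose moments up to order $2d-1$ equal those of $X$. These zeros are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{d-1}$. Hence $X_d^2\le4(d-1)$.

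Take $Y_d=1+X_d^2$. The last identity holds because $(1+x^2)^d-\mathrm{He}_d(x)^2$ has degree below $2d$, while $\mathrm{He}_d(X_d)=0$ and $\mathbb E\,\mathrm{He}_d(X)^2=d!$. ∎

**Lemma 10 (Undetectable forgery).** *There are constants $c_1\in(0,1)$ and $C_1\ge1$ with the following property. Let $2\le r\le f+1$, $K=(m/n)^{1-1/r}$ and $|\mathcal O|\ge(n+2)m$. If $K\ge C_1r$ and $k\le c_1K/32$, then every protocol fails support validity with probability greater than $(1-\eta)\pi_{r-1}$, for some adversary and some law on at most $m$ strings.*

*Proof.* The hypotheses give $m>n$ and $k\le K\le m$. Put
$$s=r-1,\qquad \theta=\frac{\eta}{4r},\qquad f_0=f-\lfloor\theta f\rfloor,\qquad \xi=\frac{c_1r}{n}\Big(\frac nm\Big)^{1/r}.$$
If $r>f/2$ then $f_0=f$. Otherwise $(f_0-i)/(f-i)\ge1-2\theta$ for $i<s$. In both cases
$$[f_0]_s/[n]_s\ge(1-\eta/2)\pi_s. \tag{7}$$

*Step 1: a random instance.* We create abstract items, each *real* or *forged*. An item has a *pattern* $u\in\mathbb N^n$ that records how many copies each agent holds. Write $|u|=\sum_iu_i$ and $u!=\prod_iu_i!$.

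Choose a uniform set $F_0$ of $f_0$ agents. For each $v\in\mathbb N^{F_0}$ with $|v|<s$, put $d=s-|v|$. For each value $y$ of $Y_d$, independently create a Poisson number of real items with mean
$$\mu\,\frac{\xi^{|v|}}{v!}\,\Pr[Y_d=y]\;y^d\,e^{(n-f_0)\xi/y}.$$
Each such item has pattern $v$ on $F_0$ and *weight* $x=\xi/y\ge\xi/(4r)$. Each agent outside $F_0$ independently receives $\mathrm{Poisson}(x)$ copies of it. Choose $\mu$ so that the number $N$ of real items has mean $m/2$. The term $v=0$ shows that $\mu\le m/2$.

By Poisson thinning, the numbers of real items with the various patterns are independent Poisson variables. If $u$ restricts to $v$ on $F_0$, the mean for $u$ is
$$\mu\,\frac{\xi^{|u|}}{u!}\;\mathbb E\,Y_{s-|v|}^{\,s-|u|} \tag{8}$$
when $|v|<s$, and zero otherwise. Add independent Poisson numbers of forged items to raise the mean for each $u\ne0$ to
$$\lambda(u)=\mu\,\frac{\xi^{|u|}}{u!}\times\begin{cases}b_{s-|u|},&|u|\le s,\\ 2,&|u|\ge r.\end{cases}$$
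Lemma 9 shows that this is possible and gives the forged share of $\lambda(u)$ in each case:

- (a) If $|u|\le s$ and $u$ is not supported in $F_0$, then (8) already equals $\lambda(u)$, and the share is zero.
- (b) If $|u|\le s$ and $u$ is supported in $F_0$, the share is $d!/b_d\ge2^{-d}$, where $d=s-|u|\ge0$.
- (c) If $|u|\ge r$, the share is at least $1/2$, because $Y_d\ge1$.

Each agent orders its copies at random and takes the first $k$ as its list. An agent with fewer than $k$ copies stays silent. Name the listed items by a uniform injection into $\mathcal O$. If $N\le m$, extend the injection uniformly to the unlisted real items. All non-silent agents run the protocol faithfully on their lists.

*Step 2: the output is often not real.* Call the multiset of nonzero patterns the *view*. It is independent of $F_0$, because $\lambda$ does not depend on $F_0$. The run depends only on the view and on independent randomness. Given the view, the run and $F_0$, an item is forged with probability equal to the share in (a)–(c).

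Condition on the view and the run, and consider the majority output. If it names a listed item with $|u|=j\le s$, that item is forged with probability at least
$$\frac{[f_0]_j}{[n]_j}\,2^{-(s-j)}\ge\frac{[f_0]_s}{[n]_s}.$$
If it names a listed item with $|u|\ge r$, that item is forged with probability at least $1/2$. If it is unlisted, it names a real item with probability at most $m/(|\mathcal O|-nk)\le1/2$. By (7), with probability at least $(1-\eta/2)\pi_s$ there is no majority output that names a real item.

*Step 3: the instance is a legal execution.* Let $F$ consist of $F_0$, the agents who hold a forged item, and the agents who hold fewer than $k$ real copies. Let $\Lambda$ be the total weight of the real items, and let $p$ give each real item probability $x/\Lambda$.

Condition on $F_0$, on the real items with their weights and their patterns on $F_0$, on the forged items with their patterns, and on each agent's number of real copies. These data determine $F$ and $p$. Given them, the lists outside $F$ are independent samples of size $k$ from $p$, and they are independent of the lists in $F$.

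The names form a uniform injection on the real items and the forged items listed by $F$, so they can be chosen before the honest draws. Whenever $1\le N\le m$ and $|F|\le f$, this is therefore an execution under Assumption 1 with corrupt set $F$.

*Step 4: the budgets hold.* Poisson tail bounds give $m/4\le N\le m$ except with probability $2e^{-m/16}\le2e^{-C_1r/16}$. In that event $\Lambda\ge m\xi/(16r)=c_1K/16\ge2k$. An agent outside $F_0$ then has fewer than $k$ real copies with probability at most $e^{-\Lambda/8}\le e^{-c_1C_1r/128}$.

Only forged items of type (c) reach agents outside $F_0$. The expected number of their copies is at most
$$2\mu\sum_{j\ge r}\frac{j(n\xi)^j}{j!}\le m\,\frac{(n\xi)^r}{(r-1)!}\,e^{n\xi}\le nr(e^2c_1)^r .$$
The event $|F|>f$ requires $|F\setminus F_0|>\theta f$. By Markov's inequality, the instance is illegal with probability at most
$$2e^{-C_1r/16}+\frac{4r}{\eta\beta_0}\Big(r(e^2c_1)^r+e^{-c_1C_1r/128}\Big).$$
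Choose $c_1$ small and then $C_1$ large, so that for every $r\ge2$ this is less than $\frac\eta2(\beta_0/e)^r\le\frac\eta2\pi_s$. Subtracting from the bound of Step 2 and averaging over legal instances proves the lemma. ∎

**Lemma 11 (The floor).** *If $\pi_f\le\varepsilon\le1/3$ and $|\mathcal O|\ge m$, support validity requires $k=\Omega(\min\{m,1/\varepsilon\})$.*

*Proof.* Let $m'=\min\{m,\lfloor1/(2\varepsilon)\rfloor\}$, so that $m'\le(e/\beta)^f$ by (4). Suppose $k\le c_2m'$ with $c_2=\beta_0^2/(2e^2)$. In particular $m'\ge2$.

Let all agents draw uniformly from $m'$ strings and follow the protocol. Choose an independent uniform string $o$ among these, and let $F$ be the set of agents who drew it. Given $(o,F)$, the other agents' draws are i.i.d. uniform on the remaining $m'-1$ strings and independent of the lists in $F$. When $|F|\le f$, this is a legal execution in which $o$ is unsupported.

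Some string is on $f+1$ lists with probability at most
$$m'\tbinom n{f+1}(k/m')^{f+1}\le(e^2c_2/\beta^2)^{f+1}<1/2 .$$
Otherwise $|F|\le f$ for every choice of $o$. The run is independent of $o$, so the majority output is then undefined or unsupported with probability at least $1/m'$. The failure probability exceeds $1/(2m')\ge\varepsilon$. ∎

In both attacks, corrupt agents run the prescribed code on substituted lists or stay silent. The arguments therefore also apply with a mediator or with any setup independent of $p$.

### A.3 THEOREM 5 AND ITS COROLLARIES

**Theorem 5.** Write $K=(m/n)^{1-1/r}$. It suffices to prove the lower bound for support validity and the upper bound for origin validity.

*Lower bound.* Lemma 11 gives the first term of $\Phi$. If $K\ge C_1r$, Lemma 10 gives the second. Otherwise $K\le C_1\min\{m,1/\varepsilon\}$, because $K\le m$ and $r\le3^{r-1}\le1/\varepsilon$, so the first term is enough.

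*Upper bound.* First, $O(m)$ draws suffice: decide any string that is on $f+1$ lists. Among $2f+1$ honest agents, at least $f+1$ miss the likeliest string with probability at most $(4e^{-k/m})^{f+1}$. By (4), this is at most $\varepsilon$ once $k\ge m\ln(4e/\beta_0)$.

Second, put $\kappa=k/(24r^2)$. Strings with $p(c)\ge1/(2m)$ carry at least half the mass, so
$$\Psi/n\ge\min\{\kappa,(\kappa/K)^r\}. \tag{9}$$
Apply Theorem 3 with $\eta/2$ in place of $\eta$. Its first term is at most $(1-\eta/3)\varepsilon$. It therefore suffices that $\Psi/n\ge T:=C'r^4e^{2r^2/n}/\varepsilon$ for a constant $C'\ge1$. By (4) and $r\le n/3$, we have $T\le C_2^r$ for a constant $C_2$. So $\kappa\ge\max\{T,C_2K\}$ is enough. Combining the two protocols,
$$k^*=O\big(r^2(\min\{m,T\}+K)\big).$$
If $n\ge r^2$, then $T=O(r^4/\varepsilon)$. If $n<r^2$, then
$$\min\{m,T\}\le m^{1-1/r}T^{1/r}\le C_2nK\le C_2r^2K .$$
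Both cases give (3). ∎

**Corollary 6.** For $r\le f$, the lower bounds are Proposition 2 and Lemma 10 at order $r+1$, with $\eta$ arbitrarily small.

For $r=1$, the upper bound comes from deciding the first draw of a random agent. For larger $r$, separating the entries below and above one shows that every nonnegative vector $x$ satisfies
$$\|x\|_r\le\Big(\sum_c\psi(x_c)\Big)^{1/r}+\sum_c\psi(x_c).$$
Hence $kA(r)^{1/r}\to\infty$ implies $\Psi\to\infty$. For $2\le r\le f$, apply Theorem 3 with $\eta$ arbitrarily small. For $r=f+1$, Lemma 8 applied to the lists of $f+1$ honest agents shows that some string is on $f+1$ lists with probability tending to one. Decide any such string.

These bounds are uniform over laws on $m$ strings, because $A(r)\ge m^{1-r}$. ∎

**Corollary 7.** The hypotheses give $2\le r\le f$, $n\ge r^2$ and $K\le1$. Apply Theorem 3 with $\eta=1/2$, so that its first term is at most $3\varepsilon/4$. For $k\ge24r^2$, (9) gives $\Psi\ge nk/(24r^2)$. Thus $k=O(r^6/\varepsilon)$ makes the second term at most $\varepsilon/4$. For the last claim, let $\mathcal B$ be the complement of the modal class. ∎
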